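# Testing of Diameter Clustering in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem, introduced by Alon, Dar, Parnas and Ron, of distinguishing point sets that split into $k$ clusters of diameter $b$ from sets that are $\epsilon$-far from splitting into $k$ clusters of diameter $(1+\beta)b$. We show that in every metric space a sample of size $O(\frac{k\nu}{\epsilon}\log^2\frac{4k}{\epsilon})$ suffices, where $\nu$ is a combinatorial parameter of the space. In $\Re^d$ this parameter is exactly the largest number of lines through the origin whose pairwise angles have cosine less than $2/(1+\beta)^2-1$.

This number replaces the factor $(1+2/\beta)^d$ in the bound of Czumaj and Sohler. It equals $1$ for $\beta\ge\sqrt2-1$, and it is polynomial in $d$ when $\beta$ is within $O(1/\sqrt d)$ of this threshold. The sample bound also holds for tolerant testing, where we prove it optimal up to logarithmic factors in every normed space. For ordinary testing in $\Re^d$, with $k\ge2$ and small $\epsilon$, we prove that the base of its exponential growth in $d$ is optimal up to a factor $1+O(\beta)$.

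## 1 Introduction

Call a set $X$ of $n$ points *$(k,b)$-clusterable* if it is a union of $k$ sets of diameter at most $b$. Alon, Dar, Parnas and Ron [1] asked how many points must be inspected to tell such a set from one that cannot be made $(k,(1+\beta)b)$-clusterable by deleting $\epsilon n$ points. Their algorithm accepts when a random sample is $(k,b)$-clusterable. For the $L_2$ metric on $\Re^d$ they proved that $\tilde O(\frac{k^2}{\epsilon}(2/\beta)^{2d})$ points suffice and that $\Omega(\beta^{-(d-1)/4})$ are necessary. Czumaj and Sohler [7] improved the upper bound to $\tilde O(\frac k\epsilon(1+2/\beta)^d)$.

These upper bounds are at least $3^d$ for every $\beta\le1$. For large $\beta$ one can do better by combining Jung's theorem with the radius testers of [1]. This gives a dimension-free bound for $\beta>\sqrt2-1$, which diverges at $\sqrt2-1$, and the bound $\tilde O(dk/\epsilon)$ at $\sqrt2-1$ itself. It gives nothing for smaller $\beta$. In this paper we identify the quantity that governs the dependence on the dimension for every $\beta$.

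**Our Results.** A *cross* is a family of pairs of points in which the two points of each pair are more than $(1+\beta)b$ apart, while points from different pairs are at most $b$ apart. Let $\nu$ be the largest number of pairs in a cross.

1. In any metric space, $O(\frac{k\nu}{\epsilon}\log^2\frac{4k}\epsilon)$ samples suffice, both for testing with one-sided error and for tolerant testing (Theorem 2).

2. Put $s=2/(1+\beta)^2-1$. For the $L_2$ metric, $\nu$ equals the largest number $\Lambda(d,s)$ of unit vectors in $\Re^d$ with $|\langle u_i,u_j\rangle|<s$ for all $i\ne j$. The factor $(1+2/\beta)^d$ can therefore be replaced as follows (Theorem 3).

   | Range | New factor |
   |---|---|
   | $s\le0$, that is, $\beta\ge\sqrt2-1$ | $1$ |
   | $0<s\le1/\sqrt{2d}$ | $2d$ |
   | $0<s\le0.3$ | $s^{-2\lceil11ds^2\rceil}$ |
   | $0<s<1$ | $2d^{3/2}(1-s)^{-(d-1)/2}$ |

   For $\beta=0.4$, the last row lowers the base of the exponential from $6$ to less than $1.011$.

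3. In every normed space, for $\beta<1$ and $\epsilon\le1/6$, tolerant testing requires $\Omega(\frac{k\nu}{\epsilon\log(2k\nu)})$ queries. Its complexity is thus $\tilde\Theta(k\nu/\epsilon)$. Ordinary testing requires $\Omega(\sqrt{k\nu}/\epsilon)$ queries, and this is tight for $k=1$ (Theorems 1 and 4).

4. For ordinary testing under the $L_2$ metric with $k\ge2$, we prove two further lower bounds (Theorem 5). The first is $(1-s^2)^{-(1/2-o(1))d}$, which has the growth rate of the largest known packings of lines. The second, for small $\beta$ and $\epsilon$, is $(1-13\beta)^{d/2}\Lambda(d,s)$.

5. Under the $L_p$ metric, $1<p<\infty$, the sample size can be independent of $d$ if and only if $1+\beta\ge\max\{2^{1/p},2^{1-1/p}\}$ (Theorem 6).

All the lower bounds hold for adaptive testers with two-sided error. The exponential growth rate of $\Lambda(d,s)$ is an open packing problem, and we do not determine it. We also leave open whether ordinary testing with $k\ge2$ has exactly this growth rate.

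**Techniques.** The analysis in [1] follows the volume of the region available to a cluster. We follow a different quantity, defined from $X$ alone. Among all ways of randomly choosing a pair of available points more than $(1+\beta)b$ apart, we take the one that maximizes the entropy of a random endpoint. Placing a suitable point in the cluster lowers this entropy by $1/(4\nu)$. After a total decrease of $\ln(4k/\epsilon)$, the available points form a cluster up to a few exceptions.

The lower bounds for $k\ge2$ hide a parity in a family of curves on the sphere. The parity decides whether a point is connected to its antipode.

**Other Related Work.** Our upper bound uses the container algorithm of Kleitman and Winston [13], which Blais and Seth [5] applied to testing dense graphs. Describing a clustering by a few sample points is also the basis of [7]. A cross is an induced matching with a gap between two thresholds. It resembles the comatchings used for furthest neighbor coresets by Kluk et al. [14]. Branching on a vertex whose neighborhood meets many induced subgraphs appears, for example, in the container lemmas of Nikabadi and Rzążewski [15], whose bounds depend on $n$. The entropy potential is what keeps our bounds independent of $n$. Entropy has been used in a related way to maintain matchings under deletions [11].

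Tolerant testing was introduced, and applied to clustering, by Parnas, Ron and Rubinfeld [16]. Our tolerant lower bound uses the moment matching of Wu and Yang [19]. Lower bounds for support size were applied to radius clustering in [4]. The hidden parities are in the spirit of the bipartiteness lower bound of [10], and our product of odd cycles is inspired by [8]. The estimates in the table follow classical arguments of Rankin [17] and Welch [18]. Any upper bound for spherical codes can be substituted for them, including that of [12] and the recent improvements discussed in [3].

We bound only the sample size. Deciding whether the sample is clusterable is NP-hard in high dimension already for $k=3$; see [9] and the correction [2].

**Organization.** Section 2 contains definitions. Section 3 proves the upper bounds for general metrics. Section 4 treats the $L_2$ metric and proves the lower bounds, and Section 5 treats the $L_p$ metrics.

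## 2 Preliminaries

Fix a metric space $M$ and parameters $b>0$, $\beta\ge0$, $k\ge1$ and $0<\epsilon<1$. The input $X$ is a list of $n$ points of $M$, and a query returns one entry. Repeated entries count as different points.

The *distance* of $X$ from being $(k,b')$-clusterable is the least fraction of its points whose deletion makes it so. If this exceeds $\epsilon$, then $X$ is *$\epsilon$-far*. We use the same terms for finitely supported distributions, with mass in place of fraction.

A *tester* accepts every $(k,b)$-clusterable input, and rejects every input that is $\epsilon$-far from $(k,(1+\beta)b)$-clusterable, each with probability at least $2/3$. It has *one-sided error* if it always accepts in the first case. It is *tolerant* if it also accepts, with probability at least $2/3$, every input at distance at most $\epsilon/2$ from $(k,b)$-clusterable.

Two points *conflict* if their distance exceeds $b$. They form a *long pair* if it exceeds $(1+\beta)b$. We write $K(w)$ for the set of points of $X$ that conflict with $w$.

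**Definition 1** *A* cross *is a family of long pairs such that no two points from different pairs conflict. The* cross number *$\nu=\nu(M,b,\beta)$ is the supremum of the sizes of finite crosses in $M$.*

We assume $\nu\ge1$, since otherwise a tester may accept every input. The upper bounds use $\nu$ only through the following observation.

**Lemma 1** *For every finite family $E$ of long pairs there is a set $D$ of at most $2\nu$ endpoints of pairs in $E$, such that every pair in $E$ has an endpoint that conflicts with a point of $D$.*

**Proof:** Let $D$ consist of the endpoints of a maximal cross contained in $E$. For a pair in this cross, the two endpoints conflict with each other. For any other pair, the claim follows from maximality. ■

## 3 Testing Under a General Metric

In this section $\nu$ is finite. The first algorithm is that of [1], and the second is its natural tolerant version.

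**Algorithm 1** (one-sided error, sample size $m$)

1. *Draw $m$ independent uniform points from $X$.*
2. *Accept if and only if the sample is $(k,b)$-clusterable.*

**Algorithm 2** (tolerant, sample size $m$)

1. *Draw $m$ independent uniform points from $X$.*
2. *Accept if and only if the sample can be made $(k,b)$-clusterable by deleting at most $5\epsilon m/8$ of its entries.*

### 3.1 The case $k=1$

**Theorem 1** *For $k=1$ and $m\ge132\sqrt\nu/\epsilon$, Algorithm 1 is a tester with one-sided error.*

**Proof:** Clusterable inputs are always accepted. Suppose that $X$ is $\epsilon$-far, and let $E$ be a maximal family of disjoint long pairs in $X$. Deleting its endpoints leaves no long pair, so $|E|>\epsilon n/2$.

Draw points one at a time, and let $Z$ be the set of points that conflict with some point drawn so far. Call $x$ *influential* if $|K(x)\setminus Z|\ge\epsilon n/(16\nu)$.

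Suppose $|Z|<\epsilon n/(4\sqrt\nu)$. Then at least $\epsilon n/4$ pairs of $E$ avoid $Z$. Apply Lemma 1 to those among them that have no influential endpoint. These pairs are disjoint, so there are at most $2\nu\cdot\epsilon n/(16\nu)=\epsilon n/8$ of them. Hence at least $\epsilon n/8$ points are influential.

The expected number of draws until $|Z|\ge\epsilon n/(4\sqrt\nu)$ is therefore at most $8\lceil4\sqrt\nu\rceil/\epsilon\le40\sqrt\nu/\epsilon$. The expected number of further draws until one lands in $Z$ is at most $4\sqrt\nu/\epsilon$. At that moment the sample contains a conflict. Markov's inequality completes the proof. ■

### 3.2 General $k$

**Theorem 2** *There is $m=O\left(\frac{k\nu}\epsilon\log^2\frac{4k}\epsilon\right)$, with an absolute implied constant, for which Algorithm 1 is a tester with one-sided error and Algorithm 2 is a tolerant tester.*

We first define our substitute for volume. Let $H(p)=\sum_xp(x)\ln(1/p(x))$ denote entropy.

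**Definition 2** *For $W\subseteq X$, let $\mathcal P(W)$ be the convex hull of the uniform distributions on the long pairs $\{x,y\}\subseteq W$. Put*
$$V(W)=\max_{p\in\mathcal P(W)}e^{H(p)},$$
*and put $V(W)=0$ if $W$ contains no long pair.*

The function $V$ is monotone under inclusion, and $V(W)\le|W|$.

**Lemma 2** *Let $W\subseteq X$.*

*(a) One can delete at most $V(W)$ points from $W$ so that no long pair remains.*

*(b) If $V(W)>0$, then some $w\in W$ satisfies $V(W\setminus K(w))\le\left(1-\frac1{4\nu}\right)V(W)$.*

**Proof:** For (a), take a maximal family of disjoint long pairs in $W$, say with $t\ge1$ members. The uniform distribution on their endpoints lies in $\mathcal P(W)$, so $2t\le V(W)$. Delete these endpoints.

For (b), let $p\in\mathcal P(W)$ have maximum entropy, and apply Lemma 1 to all long pairs in $W$. The set $\bigcup_{w\in D}K(w)$ contains an endpoint of each of them, so its $p$-measure is at least $1/2$. Hence some $w\in D$ has $p(K(w))\ge1/(4\nu)$.

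Let $q\in\mathcal P(W\setminus K(w))$; if there is no such $q$, we are done. The function $t\mapsto H((1-t)p+tq)$ on $[0,1]$ is maximized at $0$. Its right derivative there would be $+\infty$ if $q$ gave positive mass to a point outside the support of $p$. So $q$ gives no such mass, and the derivative is $\sum_x(q(x)-p(x))\ln(1/p(x))\le0$. That is,
$$\sum_xq(x)\ln\frac1{p(x)}\le H(p).$$
Summing over the support of $q$ and using Jensen's inequality, we get
$$H(q)=\sum_xq(x)\ln\frac{p(x)}{q(x)}+\sum_xq(x)\ln\frac1{p(x)}\le\ln p(W\setminus K(w))+H(p).$$
Exponentiating gives the claim. ■

**Lemma 3** *Let $0<\delta<1$ and $f=\lceil4\nu\ln(1/\delta)\rceil$. One can assign to every $S\subseteq X$ a* container *$C(S)\subseteq X$ with $V(C(S))\le\delta n$, so that the following holds. Every $I\subseteq X$ of diameter at most $b$ has a subset $F$ with $|F|\le f$ and $I\subseteq C(F)$.*

**Proof:** For each $W$ with $V(W)>0$, fix a point $w(W)$ as in Lemma 2(b). Given $S$, start with $W=X$ and repeat the following step while $V(W)>\delta n$:

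> Let $w=w(W)$. If $w\in S$, *record* $w$ and replace $W$ by $W\setminus K(w)$. Otherwise replace $W$ by $W\setminus\{w\}$.

Every step shrinks $W$, so the procedure stops. Let $C(S)$ be the final set $W$.

Run the procedure with $S=I$, and let $F$ be the set of recorded points. No point of $I$ is ever removed, because $I$ contains no conflict. Thus $I\subseteq C(I)$. After $j$ recording steps we have $V(W)\le ne^{-j/(4\nu)}$, so $|F|\le f$. Finally, a point examined in this run belongs to $I$ if and only if it belongs to $F$. The run with $S=F$ is therefore identical, and $C(F)=C(I)$. ■

**Proof of Theorem 2:** Apply Lemma 3 with $\delta=\epsilon/(4k)$. Put $\ell=\ln(4k/\epsilon)$ and $m=\lceil ckf\ell/\epsilon\rceil$, where $c\ge12$ is a large absolute constant.

Algorithm 1 always accepts a clusterable input. Suppose $X$ becomes $(k,b)$-clusterable after deleting at most $\epsilon n/2$ points. By a Chernoff bound, more than $5\epsilon m/8$ draws land among these points with probability at most $e^{-\epsilon m/96}\le1/3$. So Algorithm 2 accepts with probability at least $2/3$.

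Now let $X$ be $\epsilon$-far from $(k,(1+\beta)b)$-clusterable. It suffices to show that Algorithm 2 accepts with probability at most $1/3$. By Lemma 2(a), any union of $k$ containers becomes $(k,(1+\beta)b)$-clusterable after at most $\epsilon n/4$ deletions. Every such union therefore misses more than $3\epsilon n/4$ points of $X$.

Let $z_1,\dots,z_m$ be the sample. If Algorithm 2 accepts, apply Lemma 3 to each of the $k$ clusters. We obtain sets $J_1,\dots,J_k\subseteq\{1,\dots,m\}$, each of size at most $f$, such that at most $5\epsilon m/8$ draws lie outside
$$U=\bigcup_{j=1}^kC(\{z_i:i\in J_j\}).$$

We bound the probability of this event for fixed $J_1,\dots,J_k$. Condition on the draws they index, which determines $U$. At least $m-kf\ge11m/12$ draws remain, and each independently misses $U$ with probability more than $3\epsilon/4$. The expected number of misses is at least $11\epsilon m/16$. By a Chernoff bound, there are at most $10\epsilon m/16$ misses with probability at most $e^{-\epsilon m/352}$.

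There are at most $(em/f)^{kf}$ choices of $J_1,\dots,J_k$, and $em/f\le2c(4k/\epsilon)^2$. The acceptance probability is thus at most
$$\exp\big(kf(\ln(2c)+2\ell-c\ell/352)\big),$$
which is below $1/3$ when $c$ is large enough. ■

### 3.3 Finding a Clustering

The containers above depend on $X$, and serve only in the analysis. If $M$ is finite, we may instead apply Lemma 3 to all of $M$, with $\delta=1/|M|$. These containers can be computed without access to $X$. They have diameter at most $(1+\beta)b$, since a long pair forces $V\ge2$.

Given a $(k,b)$-clusterable $X$, cluster a sample of size $O(\frac{k\nu}\epsilon\log|M|\log\frac{4k}\epsilon)$ and output the containers of the clusters. They cover the sample. By the same union bound, with probability at least $2/3$ they cover all but $\epsilon n$ points of $X$.

## 4 Testing Under the $L_2$ Metric

### 4.1 The Upper Bound

Recall that $s=2/(1+\beta)^2-1$, and that $\Lambda(d,s)$ is the largest number of unit vectors in $\Re^d$ with $|\langle u_i,u_j\rangle|<s$ for $i\ne j$.

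**Theorem 3** *For the $L_2$ metric on $\Re^d$ and every $\beta>0$, we have $\nu=\Lambda(d,s)$. Hence Algorithms 1 and 2 need only*
$$O\left(\frac k\epsilon\,\Lambda(d,s)\log^2\frac{4k}\epsilon\right)$$
*samples. Moreover, $\Lambda(d,s)$ is at most each of the factors in the table of Section 1, in the range stated there.*

We first show that crosses may be taken centrally symmetric.

**Lemma 4** *A normed space contains a cross of size $N$ if and only if it contains vectors $v_1,\dots,v_N$ of a common norm $\rho>(1+\beta)b/2$ with $\|v_i\pm v_j\|\le b$ for $i\ne j$. In that case $\rho$ can be taken arbitrarily close to $(1+\beta)b/2$.*

**Proof:** Such vectors give the cross of pairs $\{v_i,-v_i\}$. Conversely, given a cross of pairs $\{x_i,y_i\}$, put $v_i=(x_i-y_i)/2$. Then $\|v_i\|>(1+\beta)b/2$, and both
$$v_i+v_j=\frac{(x_i-y_j)+(x_j-y_i)}2\quad\text{and}\quad v_i-v_j=\frac{(x_i-x_j)+(y_j-y_i)}2$$
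have norm at most $b$. For $\lambda,\lambda'\in[-1,1]$, the vector $\lambda v_i+\lambda'v_j$ is a convex combination of the four vectors $\pm v_i\pm v_j$. So we may shrink the $v_i$ to a common norm. ■

**Proof of Theorem 3:** Write $v_i=\rho u_i$ with $\|u_i\|=1$. The condition of Lemma 4 becomes $|\langle u_i,u_j\rangle|\le b^2/(2\rho^2)-1$. The right side is less than $s$, and it tends to $s$ as $\rho$ decreases to $(1+\beta)b/2$. Hence $\nu=\Lambda(d,s)$, and Theorem 2 gives the sample size.

Clearly $\Lambda(d,s)=1$ when $s\le0$ or $d=1$. Otherwise let $u_1,\dots,u_N$ be a packing as in the definition of $\Lambda$.

The tensors $u_i^{\otimes t}$ lie in a space of dimension $D=\binom{d+t-1}t$. Their Gram matrix $G$ therefore satisfies
$$N^2=(\operatorname{tr}G)^2\le D\operatorname{tr}(G^2)\le D(N+N^2s^{2t}).$$
So $N\le2D$ whenever $Ds^{2t}\le1/2$. The choice $t=1$ gives the second row of the table. If $s\le0.3$, take $t=\lceil11ds^2\rceil\le d$. Then $D\le(2ed/t)^t\le(2s^2)^{-t}$, so $N\le2D\le s^{-2t}$. This is the third row.

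For the last row, fix a unit vector $w$ and consider those vectors $\pm u_i$ that lie in the cap $\{u:\langle u,w\rangle\ge\sqrt s\}$. Their projections onto $w^\perp$ have pairwise negative inner products, so there are at most $d$ of them. The area of the cap is at least the volume of its base. Writing $\omega_d$ for the volume of the unit ball, the normalized measure of the cap is thus at least
$$\frac{\omega_{d-1}}{d\,\omega_d}(1-s)^{(d-1)/2}\ge\frac{(1-s)^{(d-1)/2}}{\sqrt{2\pi d}}.$$
Averaging over $w$ gives $2N\le d\sqrt{2\pi d}\,(1-s)^{-(d-1)/2}$. ■

We shall also need an upper bound on the measure of a cap. For $0<a<1$, the cap $\{u:\langle u,w\rangle\ge a\}$ lies inside the half-ball of radius $\sqrt{1-a^2}$ with the same base. Surface area is monotone for convex bodies, so a uniform unit vector $u$ satisfies
$$\Pr\big[|\langle u,w\rangle|\ge a\big]\le(1-a^2)^{(d-1)/2}.\tag{1}$$
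A greedy choice now gives the standard bound $\Lambda(d,s)\ge(1-s^2)^{-(d-1)/2}$ for $0<s<1$.

### 4.2 Lower Bounds in Terms of the Cross Number

The lower bounds concern testers that make at most $q$ queries for every $n$. We let $X$ consist of $n$ independent draws from a finitely supported distribution. The answers to $q$ distinct queries are then $q$ independent draws, even if the queries are adaptive. As $n\to\infty$, the distances of $X$ from being clusterable converge in probability to those of the distribution.

It therefore suffices to give a random distribution that must be accepted and a random distribution that must be rejected, such that the two resulting laws of $q$ draws have total variation distance less than $1/3$. In a normed space the entries of $X$ can also be made distinct: shrink the configuration slightly, and translate each entry by a tiny vector that depends only on its index.

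**Theorem 4** *Let $M$ be a normed space, $0\le\beta<1$ and $\epsilon\le1/6$.*

*(a) Every tester makes $\Omega(\sqrt{k\nu}/\epsilon)$ queries.*

*(b) Every tolerant tester makes $\Omega\left(\frac{k\nu}{\epsilon\log(2k\nu)}\right)$ queries.*

*The implied constants are absolute. If $\nu=\infty$, no bounded number of queries suffices.*

**Proof:** We treat finite $\nu$; otherwise use arbitrarily large crosses. Take vectors as in Lemma 4 with $\rho\le b$. Place $k$ translates of $\{0,\pm v_1,\dots,\pm v_\nu\}$ at mutual distances greater than $2b$. This gives $k$ *centers* and $N=k\nu$ long pairs $\{x_i,y_i\}$.

For numbers $U_i\in\{0\}\cup[1,\infty)$, define a measure $\mu$ with mass $(1-4\epsilon)/k$ at each center, $2\epsilon/N$ at each $y_i$, and $2\epsilon U_i/N$ at $x_i$. For either diameter, $b$ or $(1+\beta)b$, the least mass that must be deleted is
$$\frac{2\epsilon}N\,|\{i:U_i>0\}|.\tag{2}$$
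Indeed, it suffices to delete the $y_i$ with $U_i>0$. For the converse, note that each cluster lies in one translate, and that the share of each translate in (2) is at most $2\epsilon/k$. A translate with one cluster loses at least its share. A translate with no cluster loses its share and also its center, whose mass is at least $2\epsilon/k$. The translates with two or more clusters are no more numerous than those with none. This proves (2).

(a) With all $U_i=1$, the distribution $\mu$ has distance $2\epsilon$. Moving the mass of each pair to a random one of its endpoints gives a $(k,b)$-clusterable distribution. The two samples can be coupled to agree unless some pair is hit twice, which has probability at most $8\epsilon^2q^2/N$.

(b) By (a), we may assume that $N$ exceeds a large constant. Put $D=\lceil\log_2(100N)\rceil$ and $R=1+270D^2$.

No polynomial $P$ of degree at most $D$ satisfies $|P(x)-1/x|<0.4$ throughout $[1,R]$. Such a $P$ would have $P(1)-P(10)>0.1$. But it would also have $|P|\le3/2$, and Markov's inequality for polynomials would give $|P'|\le3D^2/(R-1)=1/90$, a contradiction.

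By the duality for best uniform approximation, there are finitely supported random variables $Y,Y'\in[1,R]$ with the same first $D$ moments and $\mathbb E[1/Y]-\mathbb E[1/Y']\ge0.8$. Define $U$ by $\Pr[U=y]=\Pr[Y=y]/y$ for $y\ge1$, with the remaining probability at $0$. Define $U'$ from $Y'$ in the same way. Then $U$ and $U'$ have mean $1$ and the same first $D$ moments, while
$$\Pr[U>0]\ge0.8,\qquad\Pr[U'>0]\le0.2.$$

Let the $U_i$ be independent copies of $U$ in one experiment, and of $U'$ in the other. Their average has variance at most $R/N=o(1)$. By (2), with probability at least $0.99$ the normalization of $\mu$ has distance more than $\epsilon$ in the first experiment, and less than $\epsilon/2$ in the second.

Put $\lambda=D/(4eR)$ and $Q=\lambda N/(2\epsilon)$, and consider a Poisson process of intensity $Q\mu$. The count at $x_i$ is Poisson with mean $\lambda U_i$. Expand $e^{-\lambda U}(\lambda U)^j/j!$ in powers of $U$. The terms of degree at most $D$ have the same expectation in both experiments, so the two laws of this count have total variation distance at most
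$$\sum_{t>D}\frac{(2\lambda R)^t}{t!}\le\sum_{t>D}2^{-t}\le\frac1{100N}.$$
The counts are independent, so the two processes are within total variation distance $0.01$.

The total mass of $\mu$ is always at least $2/3$, so with probability at least $0.99$ the process has at least $Q/2$ points. In random order, these are independent draws from the normalization of $\mu$. For $q\le Q/2$, the two laws of $q$ draws are therefore within distance $0.03$. A tolerant tester would distinguish them with advantage at least $1/3-0.02$. Hence $q>Q/2=\Omega(N/(\epsilon\log N))$. ■

**Remark:** For $k=1$ and $\nu\ge2$ the proof works in any metric space, since an endpoint of one pair of a cross can serve as the center for the other pairs. Thus, for given $M$, $b$ and $\beta$, clustering is testable for all $k$ and $\epsilon$ with a number of queries independent of $n$ if and only if $\nu<\infty$.

### 4.3 Lower Bounds for $k\ge2$

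**Theorem 5** *Fix $k\ge2$ and $0<\beta<\sqrt2-1$, and consider the $L_2$ metric on $\Re^d$ as $d\to\infty$.*

*(a) For every fixed $0<\epsilon<1$, every tester makes at least $(1-s^2)^{-(1/2-o(1))d}$ queries.*

*(b) If $\beta<1/13$, there is $\epsilon_0=\epsilon_0(\beta,k)>0$ such that for $\epsilon<\epsilon_0$ and large $d$, every tester makes at least $(1-13\beta)^{d/2}\Lambda(d,s)$ queries.*

Both constructions use a number $s'\in(0,s)$ and integers $r\ge3$ and $h\ge1$, all independent of $d$. All the points constructed from them are unit vectors. Scale so that $b^2=2+2s'$, and define $\phi>0$ by
$$\phi^2=4-(1+\beta)^2b^2=\frac{4(s-s')}{1+s}.$$
Unit vectors $x,y$ conflict if and only if $\langle x,y\rangle<-s'$. They form a long pair if and only if $\|x+y\|<\phi$.

For $\tau\in\{\pm1\}^r$, let $\Gamma_\tau\subset\Re^r$ be the union of the $2r$ quarter circles
$$\pm\{e_j\cos\theta+\tau_je_{j+1}\sin\theta:0\le\theta\le\pi/2\},\qquad j\in\mathbb Z/r\mathbb Z.$$
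Cut each of them into $h$ equal arcs, and let $\mu_\tau$ be the uniform distribution on the midpoints of these arcs. Call $\tau$ *even* if $\prod_j\tau_j=1$, and *odd* otherwise.

- If $\tau$ is even, then $\tau_j=\sigma_j\sigma_{j+1}$ for some signs with $\sigma_1=1$. Hence $\Gamma_\tau\subseteq O_\tau\cup-O_\tau$, where $O_\tau$ is the closed orthant with signs $\sigma$. Note that $e_1\in O_\tau$.
- If $\tau$ is odd, then $\Gamma_\tau$ is a single closed curve of length $\pi r$. Its unit speed parametrization satisfies $\gamma(\theta+\pi r/2)=-\gamma(\theta)$.

Each hard distribution will be a uniform mixture of $N$ *gadgets*, and each gadget has its own sign vectors. These are independent and uniform among the even vectors in the *even case*, and among the odd vectors in the *odd case*. A draw from a gadget reads at most one coordinate of each of its sign vectors, chosen independently of the signs.

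Any $r-1$ coordinates of a random even vector are uniform, and the same holds for a random odd vector. So the two cases can be coupled to agree unless some gadget is drawn at least $r$ times. This has probability at most $\binom qrN^{1-r}$. Consequently, a tester that separates the two cases needs
$$q\ge N^{1-1/r}.\tag{3}$$

For part (a) we use tensor products of odd curves.

**Lemma 5** *Let $\tau^1,\dots,\tau^T$ be odd, let $h\ge\pi T/\phi$, and let $z=z_1\otimes\dots\otimes z_T$ with independent $z_a\sim\mu_{\tau^a}$. If a set $A$ of unit vectors contains no long pair, then $\Pr[z\in A]\le4r^2/(\phi^2T)$.*

**Proof:** Assume $A\ne\emptyset$ and put $g(x)=\frac12(\operatorname{dist}(x,-A)-\operatorname{dist}(x,A))$. This function is odd and $1$-Lipschitz, and it is at least $\phi/2$ on $A$.

Let $\gamma_a$ parametrize $\Gamma_{\tau^a}$. On the torus $(\Re/\pi r\mathbb Z)^T$ with the uniform measure, define
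$$\Psi(\theta)=\gamma_1(\theta_1)\otimes\dots\otimes\gamma_T(\theta_T),\qquad G=g\circ\Psi.$$
Since $\langle\gamma_a,\gamma_a'\rangle=0$, the partial derivatives of $\Psi$ are orthonormal almost everywhere. Thus $G$ is Lipschitz and $\|\nabla G\|\le1$ almost everywhere.

Shifting any one variable by $\pi r/2$ changes the sign of $G$, so $G$ has mean zero on every coordinate circle. Wirtinger's inequality gives $\mathbb E[G^2]\le\frac{r^2}4\mathbb E[(\partial_aG)^2]$ for each $a$. Summing over $a$, we obtain $\mathbb E[G^2]\le r^2/(4T)$.

Rounding each factor of $\Psi(\theta)$ to the midpoint of its arc produces $z$, and moves the product by at most $T\pi/(4h)\le\phi/4$. So $z\in A$ implies $G(\theta)\ge\phi/4$. The claim follows from Markov's inequality applied to $G^2$. ■

**Proof of Theorem 5(a):** Fix $s'$ and $r$. Choose $T>4kr^2/(\phi^2(1-\epsilon))$ and $h\ge\pi T/\phi$. Let $\Sigma\subset\Re^{r^T}$ be the set of all possible values of $z_1\otimes\dots\otimes z_T$, over all sign vectors. Its size does not depend on $d$.

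For large $d$ there are
$$N=\left\lfloor|\Sigma|^{-2}(1-s'^2)^{-(d-1)/2}\right\rfloor$$
linear isometric embeddings $Q_i:\Re^{r^T}\to\Re^d$ with $|\langle Q_ix,Q_jy\rangle|\le s'$ for all $i\ne j$ and $x,y\in\Sigma$. Indeed, if fewer than $N$ have been chosen, then by (1) a random embedding can be added with positive probability. Gadget $i$ has $T$ sign vectors, and it outputs $Q_i(z_1\otimes\dots\otimes z_T)$.

In the even case, the tensors of gadget $i$ lie in $O_i\cup-O_i$ for some orthant $O_i$ of $\Re^{r^T}$. For every $i$, put the images of those in $O_i$ in the first cluster and the rest in the second. Two points of one cluster have inner product at least $0$ if they come from the same gadget, and at least $-s'$ otherwise. So the distribution is $(2,b)$-clusterable.

In the odd case, Lemma 5 applied to each gadget shows that every set of diameter at most $(1+\beta)b$ has mass less than $(1-\epsilon)/k$. So the distribution is $\epsilon$-far.

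By (3), $\liminf_{d\to\infty}\frac{\ln q}d\ge-\frac12(1-\frac1r)\ln(1-s'^2)$. Now let $r\to\infty$ and $s'\to s$. ■

For part (b) we start from an optimal packing. We first free $r$ coordinates and widen the angles slightly.

**Lemma 6** *Fix $0<\beta<1/13$ and $r$. There are $c>0$ and $s'\in(0,s)$ such that, for large $d$, there are unit vectors $u_1,\dots,u_N\in\Re^{d-r}$ with $|\langle u_i,u_j\rangle|\le2-1/s'$ for $i\ne j$, where*
$$c\,(1-12\beta)^{d/2}\Lambda(d,s)\le N\le\Lambda(d,s).$$

**Proof:** Put $t=1-s$, so that $t\le4\beta<1/3$. For a small constant $\eta>0$, let
$$B=\{p\in\Re^{r+1}:\|p\|<\sqrt{3t},\ \|p-\sqrt{3t}\,e_1\|<\eta\}.$$
Rotate an optimal packing at random. Write its vectors as $(p,v)$ with $p\in\Re^{r+1}$, and keep those with $p\in B$.

The density of $p$ is proportional to $(1-\|p\|^2)^{(d-r-3)/2}$, with a normalizing factor of at least $1/\omega_{r+1}$. Each vector is therefore kept with probability at least $c(1-3t)^{d/2}$, where $c>0$ does not depend on $d$. Fix a rotation that keeps at least the expected number.

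For the kept vectors, put $\hat v_i=v_i/\|v_i\|$. For $i\neq j$ we have $\langle v_i,v_j\rangle\le1-4t+O(\eta)$ and $\|v_i\|^2=1-3t+O(\eta)$. Hence $\langle\hat v_i,\hat v_j\rangle\le1-\frac t{1-3t}+O(\eta)$, with constants depending only on $t$. Put $u_i=(\sqrt t,\sqrt{1-t}\,\hat v_i)\in\Re^{d-r}$. Then
$$1+\langle u_i,u_j\rangle\ge2t,\qquad1-\langle u_i,u_j\rangle\ge\frac{t(1-t)}{1-3t}-O(\eta).$$
For small $\eta$, both right sides exceed $t/(1-t)=1/s-1$. They therefore exceed $1/s'-1$ for some $s'<s$ independent of $d$. ■

**Proof of Theorem 5(b):** By Theorem 3, $\Lambda(d,s)$ is at most exponential in $d$. We can therefore fix $r$ so large that the number $N$ of Lemma 6 satisfies $N^{1-1/r}\ge(1-13\beta)^{d/2}\Lambda(d,s)$ for large $d$. Take $s'$ and the $u_i$ from that lemma, and fix $h>\pi/\phi$.

Gadget $i$ has a single sign vector $\tau$. It is uniform on the $4h(r+1)$ points $(\sqrt{1-s'}\,z,\sqrt{s'}\,u)\in\Re^r\times\Re^{d-r}$ of the following two types:

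1. $z$ is in the support of $\mu_\tau$, and $u=\pm u_i$;
2. $z=\pm e_1$, and $u$ is one of $2h$ equally spaced points, including $\pm u_i$, on a fixed great circle through $u_i$.

In the even case, assign a point to the first or second cluster according to whether $z\in O_\tau$ or $z\in-O_\tau$. Consider two points of one cluster. If they come from the same gadget, or if one of them has type 2, then $\langle z,z'\rangle\ge0$ and their inner product is at least $-s'$. Otherwise their inner product is at least $-(1-s')-s'(2-1/s')=-s'$. So the distribution is $(2,b)$-clusterable.

In the odd case, the support of each gadget is symmetric about the origin. It is also connected by steps shorter than $\phi$: the curve $\Gamma_\tau$ is connected and passes through $\pm e_1$, and the points of type 2 lead from $u_i$ to $-u_i$.

Suppose this support splits into two clusters without long pairs. If $\|x-y\|<\phi$, then both $x$ and $y$ form long pairs with $-y$, so they share a cluster. By connectivity, $x$ and $-x$ share a cluster, which is impossible. Thus every gadget must lose a point, and the distance is at least $1/(4h(r+1))$. For $k=2$, the claim now follows from (3).

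For $k>2$, move half of the mass, in equal parts, to $k-2$ points far from the sphere and from each other. Each of these must be deleted or given a cluster of its own. So the claim holds with $\epsilon_0=\min\{1/(8h(r+1)),1/(2k)\}$. ■

## 5 Testing Under the $L_p$ Metrics

The threshold $\sqrt2$ has a counterpart for every $1<p<\infty$. Put $c_p=\max\{2^{1/p},2^{1-1/p}\}$.

**Theorem 6** *Consider the $L_p$ metric on $\Re^d$. If $1+\beta\ge c_p$, then $O(\frac k\epsilon\log^2\frac{4k}\epsilon)$ samples suffice for testing and for tolerant testing. If $1+\beta<c_p$ and $\epsilon\le1/6$, then every tester makes $\Omega(\sqrt{kd}/\epsilon)$ queries.*

**Proof:** Let $a=\max\{p,p/(p-1)\}$, so that $c_p=2^{1-1/a}$. Clarkson's inequalities [6] state that
$$\|v\|_p^a+\|v'\|_p^a\le\left(\frac{\|v+v'\|_p^p+\|v-v'\|_p^p}2\right)^{a/p}.$$
If $\nu\ge2$, then Lemma 4 gives $2\rho^a\le b^a$ for some $\rho>(1+\beta)b/2$, and so $1+\beta<c_p$. Hence $\nu=1$ when $1+\beta\ge c_p$, and Theorem 2 applies.

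For $p\ge2$, let the $v_i$ be the standard basis vectors. For $p<2$, let them be the rows of a Hadamard matrix of order between $d/2$ and $d$, padded with zeros. In both cases $2\|v_i\|_p/\|v_i\pm v_j\|_p=c_p$ for $i\ne j$. After scaling, Lemma 4 gives $\nu\ge d/2$ whenever $1+\beta<c_p$, and Theorem 4(a) applies. ■
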